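# A Limit on the Gain from Switching in Quickest Detection over Nonnegatively Correlated Markov ON–OFF Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user searches for an idle period in independent, identical ON–OFF processes observed in noise. Zhao and Ye found the optimal rule for switching through infinitely many such processes. We bound what any policy can gain over staying with one process. Suppose that busy and idle times are geometric, with means satisfying $1/m_B+1/m_I\le1$. Let $\lambda_0$ be the idle fraction and $G=\max\{2,1/\lambda_0\}$. Fix a false alarm level above the infimum of the attainable levels. If some policy meets it with $T$ measurements on average, then the optimal single-process delay at that level is at most $T+(G+2)(\sqrt T+\sqrt{\lambda_0m_B})^2$. This holds for all observation distributions and any number of processes, with revisits allowed. Examples show that the worst-case gain at long delays lies between $G$ and $G+3$, that an additive term of order $m_B$ is necessary, and that no factor depending only on $\lambda_0$ suffices for non-geometric idle times. The proof uses a prophet-type inequality for two-state hidden Markov filters.**

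***Index Terms*—Cognitive radio, hidden Markov filter, lower bound, ON–OFF process, prophet inequality, quickest detection.**

## I. INTRODUCTION

### A. Quickest Detection With Switching

In Shiryaev's Bayesian change detection problem [1], an observer watches one process and stops when the posterior probability of a change is high enough. Zhao and Ye [2] gave the observer many processes, each alternating between busy and idle periods. The observer measures one process per slot and must declare some process idle, with false alarm probability at most $\zeta$.

For infinitely many Markov processes without revisits, they proved that it is optimal to leave a process once its posterior probability of being idle falls below the prior $\lambda_0$. For finitely many processes, they proposed measuring the one with the largest posterior. Their simulations show large improvements over staying with a single process.

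### B. How Large Can the Improvement Be?

One benefit of switching is plain: the user need not wait for a busy period to end. This saves about one mean busy time. When the measurements are weak or the constraint is demanding, however, the delay can span many busy and idle periods. The user is then waiting for a rare run of favorable measurements.

It is not evident that the gain is bounded in this regime. The chance that a run succeeds can depend steeply on the posterior at its start. Switching keeps the posterior at or above $\lambda_0$ at all times. The posterior of a single process may lie below $\lambda_0$ almost all the time, even if $\lambda_0=1/2$. Revisiting processes adds further freedom.

### C. Main Results

We work under the hypothesis of [2, Theorem 1]: geometric busy and idle times with $1/m_B+1/m_I\le1$. Let $T_1(\zeta)$ be the optimal single-process delay, and let

$$G\triangleq\max\{2,1/\lambda_0\}.$$

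For every $\zeta$ above the infimum of the attainable levels, we prove that a policy meeting $\zeta$ with $T$ measurements on average satisfies

$$T_1(\zeta)\le T+(G+2)\left(\sqrt T+\sqrt{\lambda_0m_B}\right)^2. \tag{1}$$

This is a lower bound on the delay of every switching policy. Its constants do not depend on the observation distributions, the number of processes, or $\zeta$. As $T/m_B\to\infty$, it limits the gain $T_1/T$ to $G+3$.

For every $\lambda_0$, we construct models with arbitrarily long delays and gain arbitrarily close to $G$ or larger. The worst-case gain is thus determined to within an additive 3, and it is asymptotic to $1/\lambda_0$ as $\lambda_0\to0$. We also show that the additive term is needed and that geometric idle times cannot be replaced by arbitrary ones. Finally, (1) gives a guarantee for the finite-case policy of [2], with a suitably randomized threshold, that is uniform in the number of processes.

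### D. Other Related Work

Lai *et al.* [3] and Bayraktar and Kravitz [4] solve quickest search problems in which the states never change. One process then cannot deliver high reliability, so our comparison does not arise. Citron, Cohen, and Zhao [5] search for one hidden Markov anomaly among normal processes. The long-run reward from switching among Markov channels is studied in [6] and [7], where sensing is error-free. We know of no earlier bound on the gain in detection delay that is uniform over observation models.

The closest mathematical results are the prophet inequalities of Klass [8] and Choi and Klass [9]. For sums of independent centered variables they give $\mathbb E\max_{k\le n}S_k^+\le2\,\mathbb ES_n^+$. Theorem 2 below is an analogue for a nonlinear filter with dependent increments, where no constant independent of $\lambda_0$ is possible. Its proof adapts the classical device of splitting at a first passage time. Summing a potential over processes is a standard technique for restless bandits [10], [11].

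## II. PROBLEM STATEMENT

### A. Model and Policies

There are $N\le\infty$ independent stationary Markov chains $Z_i(t)\in\{0,1\}$, where 1 means idle. A chain leaves state 0 with probability $p_B=1/m_B>0$ and leaves state 1 with probability $p_I=1/m_I>0$. Write $\bar x=1-x$ and

$$p=p_B+p_I,\qquad \rho=1-p,\qquad \lambda_0=p_B/p,$$

so that $1/p=\lambda_0m_B$. We assume $p\le1$. A measurement of a process in state $b$ has density $f_b$, and measurements are conditionally independent given the states. The two distributions are distinct and otherwise arbitrary.

In each slot $t\ge1$, a *policy* measures a finite, possibly empty, set of processes once each. At an almost surely finite stopping time $\tau\ge0$, it declares a process $d$. Its choices may depend on the whole past and may be randomized. It *meets* $\zeta$ if $\Pr[Z_d(\tau)=0]\le\zeta$. Its *cost* $T$ is the expected number of measurements. For the policies of [2], the cost equals the delay $\mathbb E\tau$.

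A *single-process policy* measures process 1 in every slot and declares that process. Let $T_1(\zeta)$ be the infimum of the delay over such policies that meet $\zeta$, and let

$$\zeta_*=\inf\{\zeta:T_1(\zeta)<\infty\}.$$

### B. Belief Dynamics

The *belief* $y\in[-\lambda_0,\bar\lambda_0]$ of a process is its posterior probability of being idle minus $\lambda_0$. Without a measurement, $y$ moves to $\rho y$. With a measurement $x$, it moves to

$$y'=\frac{\hat\lambda f_1(x)}{\hat\lambda f_1(x)+(1-\hat\lambda)f_0(x)}-\lambda_0,\qquad \hat\lambda=\lambda_0+\rho y. \tag{2}$$

Write $\mathcal Pg(y)=\mathbb E[g(y')\mid y]$, and note that $\mathbb E[y'\mid y]=\rho y$.

We use three Markov chains. They start at 0 unless a subscript on $\mathbb E$ gives another starting point.

- $Y_t$ follows (2). It is the belief of a user who never switches.
- $U_t$ follows (2), with negative values reset to 0. This is the switching rule of [2].
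- $D_t$ follows (2), with positive values reset to 0. It describes a user who looks for a busy process.

Define

$$a_0=\lim_t\mathbb EY_t^+,\qquad a_+=\lim_t\mathbb EU_t,\qquad a_-=\lim_t\mathbb E|D_t|.$$

The constant $a_+$ is an undiscounted Gittins index in the restart form of [12].

Consider $t$ consecutive measurements of one process. Let $\Delta_t$ be the total variation distance between their laws given that the state at the last measurement is idle and given that it is busy.

*Lemma 1:*

L1.1: For fixed $x$, the update (2) is nondecreasing in $y$. If $g$ is bounded and nondecreasing, so is $\mathcal Pg$.

L1.2: $\mathbb EY_t^+$, $\mathbb EU_t$, $\mathbb E|D_t|$, and $\Delta_t$ are nondecreasing in $t$. With $\Delta=\lim_t\Delta_t$, we have $0<a_0=\lambda_0\bar\lambda_0\Delta\le a_-$.

L1.3: $\mathbb E_yY_t^+\le\mathbb EY_t^++\rho^ty^+$.

*Proof:* See Appendix A. ∎

## III. THE LOWER BOUND

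### A. A Bound for a Given Observation Model

*Theorem 1:* Let $p\le1$ and $R=a_+/a_-$. If a policy on $N\le\infty$ processes meets $\zeta$ with cost $T<\infty$, then $\zeta\ge\zeta_*$. If $\zeta>\zeta_*$, then

$$T_1(\zeta)\le T+R\left(\sqrt T+\sqrt{\lambda_0m_B}\right)^2. \tag{3}$$

*Proof:* See Appendix B. ∎

The idea is to price a switch by the single-process value function. A switch raises a negative belief to zero. Its worth is at most the amount raised times the slope of that function at zero. Switches raise the belief at long-run rate $pa_+$. Running the same function along $D_t$ shows that its slope is at most $1/(pa_-)$ times the price of a measurement. The product of these two quantities is $R$.

For example, if $p_B=p_I$ and $f_1(x)=f_0(-x)$, then $R=1$ by symmetry. The gain at long delays is then at most 2.

### B. A Bound for All Observation Models

*Theorem 2:* Let $p\le1$. For all distinct observation distributions,

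$$R\le\frac{a_+}{a_0}\le\frac{4}{\lambda_0(1+\Delta)^2+\bar\lambda_0(1-\Delta)^2}\le G+2. \tag{4}$$

*Proof:* See Appendix C. ∎

Theorems 1 and 2 give (1). In particular, for $\zeta>\zeta_*$, every policy that meets $\zeta$ has

$$\sqrt T\ \ge\ \sqrt{\frac{T_1(\zeta)}{G+3}}-\sqrt{\lambda_0m_B}. \tag{5}$$

## IV. TIGHTNESS

### A. The Multiplicative Factor

At long delays, (3) limits the gain to $1+R\le1+a_+/a_0$. An arbitrarily small perturbation of the observation model comes within an additive 1 of this bound.

*Theorem 3:*

(a) Let $p<1$, and let $f_0\ne f_1$ be strictly positive on a finite alphabet. Fix $K<a_+/a_0$ and $\zeta_0>0$. There are observation models, indexed by small $q>0$ and tending to $(f_0,f_1)$ in total variation as $q\to0$, with the following property. In model $q$, some policy for $N=\infty$ meets a level $\zeta_q\in(\zeta_*,\zeta_0)$ with delay $T_q$, where

$$T_q\to\infty\quad\text{and}\quad T_1(\zeta_q)\ge KT_q.$$

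The policy takes one measurement per slot and never revisits a process.

(b) For every $\lambda_0\in(0,1)$, the supremum of $a_+/a_0$ over the models in (a) with idle fraction $\lambda_0$ is at least $G$.

*Proof:* See Appendix D. ∎

The two terms in $G$ have different sources. Accurate measurements give $1/\lambda_0$, because a switching user spends nearly every slot on an idle process. Weak measurements give 2, by the reflection principle.

### B. The Additive Term

Suppose measurements reveal the state, so that $\zeta_*=0$. Trying a new process in every slot gives no false alarms and has $T=1/\lambda_0$. For a single-process policy with finite delay that meets $\zeta$,

$$\bar\lambda_0-\zeta\le\mathbb EY_\tau=\mathbb E\sum_{t<\tau}(-pY_t)\le p_B\mathbb E\tau.$$

Hence $T_1(\zeta)\ge(\bar\lambda_0-\zeta)m_B$.

Here $U_t$ and $D_t$ are two-state chains, and their stationary laws give

$$a_+=\frac{\lambda_0\bar\lambda_0}{\lambda_0+p_I},\qquad a_-=\frac{\lambda_0\bar\lambda_0}{\bar\lambda_0+p_B}. \tag{6}$$

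As $m_B\to\infty$ with $\lambda_0$ fixed, the right side of (3) is therefore $(1+o(1))\bar\lambda_0m_B$. If also $\zeta\to0$, the ratio of the two sides of (3) tends to 1.

## V. EXTENSIONS AND DISCUSSIONS

### A. The Finite Regime

Let $T_N(\zeta)$ be the optimal delay for $N<\infty$ processes with one measurement per slot. The policy $\hat\pi_N$ of [2] measures the process with the largest belief and declares it once that belief reaches a threshold. Let $\hat T_N(\zeta)$ be the infimum of its delay, subject to meeting $\zeta$, when the threshold is a constant drawn at random at time 0.

*Corollary 1:* If $p\le1$ and $\zeta>\zeta_*$, then for every $N$,

$$\hat T_N(\zeta)\le T_N(\zeta)+(G+2)\left(\sqrt{T_N(\zeta)}+\sqrt{\lambda_0m_B}\right)^2.$$

*Proof:* See Appendix B. ∎

Thus $\hat\pi_N$ is within a factor $G+3+o(1)$ of optimal as $T_N/m_B\to\infty$, uniformly in $N$ and in the observation model.

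### B. Switching Time and Several Sensors

Theorem 1 charges only for measurements. It therefore also applies when switching takes a positive number of slots. A user with $n$ sensors has delay at least $T/n$, so (5) bounds that delay too. Neither more processes nor more sensors can lower $\zeta_*$.

### C. Non-Geometric Idle Times

The geometric assumption cannot be dropped.

*Proposition 1:* For every $K$, there is a stationary ON–OFF law with geometric busy times, exponentially tailed idle times, and $\lambda_0\in[1/3,1/2]$ for which the following holds. There are observation models and one-sensor policies for $N=\infty$ that meet levels $\zeta_q$ with delays $T_q\to\infty$, while $T_1(\zeta_q)\ge KT_q$.

*Proof:* See Appendix E. ∎

The ON–OFF law stays fixed as $T_q\to\infty$. An additive term depending on that law therefore cannot restore a factor that depends only on $\lambda_0$ as in (1).

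## VI. CONCLUSION

For identical, nonnegatively correlated Markov ON–OFF processes, switching has two benefits. It removes a wait of the order of one busy period, and it speeds up a long search by a bounded factor. The worst-case factor lies between $\max\{2,1/\lambda_0\}$ and that number plus 3. We have not determined its exact value. It also remains to identify the non-geometric laws for which a similar bound holds.

## APPENDIX A
## PROOF OF LEMMA 1

L1.1 is the monotonicity that underlies [2, Lemma 1]. Since $\rho\ge0$, the prediction $\hat\lambda\in[p_B,\bar p_I]$ is nondecreasing in $y$. The update is nondecreasing in $\hat\lambda$ and in the likelihood ratio $f_1(x)/f_0(x)$. This ratio is stochastically larger under $f_1$ than under $f_0$. Its law under $\hat\lambda f_1+(1-\hat\lambda)f_0$ therefore increases stochastically with $\hat\lambda$. This proves L1.1.

All three chains are consequently stochastically monotone. The chain $U$ starts at its least state and $D$ at its greatest, so $\mathbb EU_t$ and $\mathbb E|D_t|$ are nondecreasing. Taking the supremum over events $B$ determined by the first $t$ measurements,

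$$\mathbb EY_t^+=\sup_B\mathbb E[(Z(t)-\lambda_0)\mathbf 1_B]=\lambda_0\bar\lambda_0\Delta_t.$$

By stationarity $\Delta_t$ is nondecreasing, and $\Delta_1>0$. By induction $D_t$ is stochastically smaller than $Y_t$. Since $\mathbb EY_t=0$, we get $\mathbb E|D_t|\ge\mathbb EY_t^-=\mathbb EY_t^+$. This proves L1.2.

For $y\le0$, L1.3 follows from monotonicity. For $y>0$,

$$\mathbb E_yY_t^+=\rho^ty+\mathbb E_yY_t^-\le\rho^ty+\mathbb EY_t^-=\rho^ty+\mathbb EY_t^+.$$

## APPENDIX B
## PROOFS OF THEOREM 1 AND COROLLARY 1

We first record a standard separation argument. Write $e$ and $t$ for the false alarm probability and the delay of a policy.

*Lemma 2:* Let $\mathcal C$ be a class of policies with finite delay that is closed under randomizing between two policies at time 0. Suppose that $\inf_{\mathcal C}(e+ct)\le\zeta+cF$ for all $c>0$. Then, for each $\delta>0$, some member has $e\le\zeta+\delta$ and $t\le F+\delta$. If some member has $e<\zeta$, the first requirement can be strengthened to $e\le\zeta$.

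*Proof:* The pairs that dominate an achievable pair $(e,t)$ form a convex, upward closed set. If $(\zeta,F)$ were outside its closure, a linear functional with nonnegative coefficients would separate the point from the set strictly. Since $e,t\ge0$, both coefficients can be increased slightly without losing strict separation. This contradicts the hypothesis. For the last assertion, mix in the member with $e<\zeta$ with a probability that tends to zero with $\delta$. ∎

*Step 1: The single-process value.* Fix $c>0$. Let $W_n(y)$ be the supremum of $\Pr[Z(\tau)=1]-\lambda_0-c\,\mathbb E\tau$ over single-process policies with $\tau\le n$, starting from belief $y$. Then $W_0(y)=y$ and $W_{n+1}=\max\{y,\mathcal PW_n-c\}$.

Each $W_n$ is convex, being a supremum of affine functions of $y$, and is nondecreasing by L1.1. The bounded increasing limit $W$ has both properties and satisfies

$$W(y)=\max\{y,\mathcal PW(y)-c\}. \tag{7}$$

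Let $v=W(0)$, and let $s\ge0$ be a subgradient of $W$ at 0.

*Step 2: The slope.* The function $\psi(y)=W(y)-v-sy$ is convex and nonnegative, with $\psi(0)=0$. By (7),

$$\mathcal P\psi(y)\le\psi(y)+c+psy.$$

Resetting a belief to 0 cannot increase $\psi$. Hence

$$\mathbb E\psi(D_{t+1})\le\mathbb E\psi(D_t)+c-ps\,\mathbb E|D_t|.$$

Sum over $t<n$, divide by $n$, and let $n\to\infty$. This gives

$$s\le\frac{c}{pa_-}. \tag{8}$$

*Step 3: The belief added by switching.* Let $\ell(y)=\mathbb E[(y')^-\mid y]$, which is nonincreasing by L1.1. For $\beta\in[0,1)$ and $y\ge0$, define

$$u(y)=\sum_{t\ge0}\beta^t\,\mathbb E_y\ell(U_t).$$

This function is nonnegative and nonincreasing. It satisfies $u(y)=\ell(y)+\beta\,\mathbb E[u((y')^+)\mid y]$, so

$$\ell(y)+\mathbb E[u((y')^+)\mid y]\le u(y)+\bar\beta u(0). \tag{9}$$

Since $\mathbb E[U_{t+1}\mid U_t]=\rho U_t+\ell(U_t)$, we also have

$$u(y)=-\rho y+(1-\beta\rho)\sum_{t\ge1}\beta^{t-1}\mathbb E_yU_t.$$

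Thus $y+u(y)$ is nondecreasing, and L1.2 gives

$$u(0)\le a_+(1-\beta\rho)/\bar\beta. \tag{10}$$

*Step 4: A potential.* Define

$$H(y)=W(y^+)-v+s[u(y^+)-u(0)].$$

Equivalently, $H(y)=\psi(y^+)+s[y^++u(y^+)-u(0)]$. This form shows that $H$ is nondecreasing and vanishes for $y\le0$. In particular, $H\ge0$ and $H(\rho y)\le H(y)$.

The subgradient inequality gives $W((y')^+)\le W(y')+s(y')^-$. Together with (7) and (9), this yields, for $y\ge0$,

$$\mathcal PH(y)\le H(y)+c',\qquad c'\triangleq c+s\bar\beta u(0). \tag{11}$$

For $y<0$, (11) follows from $\mathcal PH(y)\le\mathcal PH(0)\le c'$. Finally, for all $y$,

$$y\le W(y^+)\le H(y)+v+su(0). \tag{12}$$

*Step 5: An arbitrary policy.* Given the history, the processes remain independent, with beliefs $y_i(t)$. The sum $\sum_iH(y_i(t))$ starts at zero and has finitely many nonzero terms. In any slot, the term of an unmeasured process does not increase. The term of a measured process increases by at most $c'$ in conditional expectation.

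Stopping at $\tau\wedge n$ and applying Fatou's lemma gives $\mathbb E\sum_iH(y_i(\tau))\le c'T$. By (12), (8), and (10),

$$\begin{aligned}\bar\lambda_0-\zeta\le\mathbb Ey_d(\tau)&\le v+cT+su(0)(\bar\beta T+1)\\&\le v+c\left[T+\frac Rp(1-\beta\rho)\left(T+\frac1{\bar\beta}\right)\right].\end{aligned}$$

Let $F$ be the right side of (3). If $T\ge p$, take $\bar\beta=\sqrt{p/T}$ and use $1-\beta\rho\le p+\bar\beta$. If $T<p$, take $\beta=0$ and use $T/p\le\sqrt{T/p}$. In both cases the bracket is at most $F$.

Hence $\bar\lambda_0-v\le\zeta+cF$ for every $c>0$. The left side is the infimum of $e+ct$ over single-process policies with bounded $\tau$. Lemma 2, applied to all single-process policies with finite delay, gives both assertions of Theorem 1. ∎

*Proof of Corollary 1:* The function $W(y)-y$ is convex, nonnegative, and lower semicontinuous, and it vanishes at $\bar\lambda_0$. Its zero set is therefore an interval $[b,\bar\lambda_0]$.

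Run $\hat\pi_N$ with belief threshold $b$. By (7) and the monotonicity of $W$, the process $W(\max_iy_i(t))-ct$ is a submartingale until the policy stops. Since $W$ is bounded, the delay is finite, and the policy has $e+ct\le\bar\lambda_0-v$. By truncation, every single-process policy with finite delay has $e+ct\ge\bar\lambda_0-v$.

Lemma 2 therefore applies to the randomized versions of $\hat\pi_N$, with the pair $(e,t)$ of any such single-process policy as the target. Choosing one with $e<\zeta$ shows that some version of $\hat\pi_N$ has $e<\zeta$. The last assertion of Lemma 2 then gives $\hat T_N(\zeta)\le T_1(\zeta)$. Now apply (1). ∎

## APPENDIX C
## PROOF OF THEOREM 2

The first inequality in (4) follows from L1.2. For the last, the denominator equals $(\Delta-1+2\lambda_0)^2+4\lambda_0\bar\lambda_0$. If $\lambda_0\le1/2$, the fraction is at most $1/\lambda_0+1/\bar\lambda_0\le G+2$. If $\lambda_0\ge1/2$, the denominator is at least 1, and $G+2=4$.

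It remains to prove the middle inequality. For $\Delta=1$ it says $a_+\le\bar\lambda_0$, which is immediate. Assume $\Delta<1$ and fix $\beta\in(0,1)$.

*Step 1: Reduction to one stationary process.* Let $\sigma=\inf\{t\ge1:Y_t\le0\}$. The chain $U$ agrees with $Y$ before $\sigma$ and restarts at $\sigma$. Therefore

$$\lambda_0+\bar\beta\sum_{t\ge0}\beta^t\mathbb EU_t=\frac{\sum_t\beta^t\Pr[\sigma>t,\ Z(t)=1]}{\sum_t\beta^t\Pr[\sigma>t]}. \tag{13}$$

Take one stationary process with measurements $X_t$ at all integer times. Say that $k\ge0$ *survives* if the belief started at 0 at time $-k$ is strictly positive after each of $X_{-k+1},\ldots,X_0$. The index 0 always survives. Put

$$A=\sum_{k\ge0}\beta^k\mathbf 1\{k\text{ survives}\},\qquad \alpha_b=\mathbb E[A\mid Z(0)=b].$$

By stationarity, (13) equals $\lambda_0\alpha_1/(\lambda_0\alpha_1+\bar\lambda_0\alpha_0)$. We will show that

$$\alpha_1\le r^2\alpha_0,\qquad r\triangleq\frac{1+\Delta}{1-\Delta}. \tag{14}$$

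We may assume $\alpha_1\ge\alpha_0$.

*Step 2: A first passage backward in time.* Define $\theta>\lambda_0$ by $\theta/\bar\theta=r\lambda_0/\bar\lambda_0$. Let

$$\mu_k=\Pr[Z(0)=1\mid X_{-k+1},\ldots,X_0],\qquad J=\inf\{k:\mu_k>\theta\},$$

with $\mu_0=\lambda_0$. Terms containing $\beta^J$ are zero when $J=\infty$.

If $J$ is finite, it survives. Otherwise the belief started at $-J$ would be nonpositive at some time $-j$ with $0\le j<J$. Monotonicity of the update would then give $\mu_J\le\mu_j\le\theta$, a contradiction.

By monotonicity again, an index $k\ge J$ survives if and only if its belief is positive after every measurement through time $-J$. Thus

$$A=\sum_{k<J}\beta^k\mathbf 1\{k\text{ survives}\}+\beta^JA^{(J)}, \tag{15}$$

where $A^{(j)}$ is $A$ computed with $-j$ as the final time.

Multiply (15) by $Z(0)-\theta$ and take expectations. The event $\{k<J,\ k\text{ survives}\}$ is determined by $X_{-k+1},\ldots,X_0$, and $\mu_k\le\theta$ on it. The first sum therefore contributes at most zero.

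Given $Z(-j)$, the variable $A^{(j)}$ has mean $\alpha_{Z(-j)}$ and is independent of $(Z(0),X_{-j+1},\ldots,X_0)$. The latter variables determine whether $J=j$. Hence

$$\begin{aligned}\mathbb E[(Z(0)-\theta)A]&\le\mathbb E[(Z(0)-\theta)\beta^J\alpha_{Z(-J)}]\\&\le\mathbb E[(Z(0)-\theta)\beta^J\alpha_{Z(0)}].\end{aligned}$$

The last inequality holds pointwise, because $\alpha_1\ge\alpha_0$. With $w_b=\mathbb E[\beta^J\mid Z(0)=b]$, the result rearranges to

$$\alpha_1(1-w_1)\le r\alpha_0(1-w_0). \tag{16}$$

*Step 3: Bounding $w_0$ and $w_1$.* Since $\mathbb E[(Z(0)-\theta)\beta^J]=\mathbb E[(\mu_J-\theta)\beta^J]\ge0$, we have $w_1\ge rw_0$. Also, $\beta^J\mathbf 1\{J\le n\}$ is a $[0,1]$-valued function of $n$ measurements. Letting $n\to\infty$ gives $w_1-w_0\le\Delta$.

It follows that $w_0\le\Delta/(r-1)=(1-\Delta)/2$, and so

$$\frac{1-w_1}{1-w_0}\ge1-\frac{\Delta}{1-w_0}\ge1-\frac{2\Delta}{1+\Delta}=\frac1r.$$

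With (16), this proves (14). Letting $\beta\uparrow1$ in (13) gives

$$a_+\le\frac{\lambda_0r^2}{\lambda_0r^2+\bar\lambda_0}-\lambda_0=\frac{4\lambda_0\bar\lambda_0\Delta}{\lambda_0(1+\Delta)^2+\bar\lambda_0(1-\Delta)^2}.$$

Divide by $a_0=\lambda_0\bar\lambda_0\Delta$. ∎

## APPENDIX D
## PROOF OF THEOREM 3

*Part (a).* Add a symbol $\star$ that has probability $Mq$ in the idle state and $q$ in the busy state, where $M>1$. Scale the probabilities of the ordinary symbols by $1-Mq$ and $1-q$, respectively. Define $\theta$ by $\theta/\bar\theta=M\lambda_0/\bar\lambda_0$.

Predictions never exceed $\bar p_I$, and ordinary symbols have likelihood ratio at most $\max_xf_1(x)/f_0(x)$. We can therefore fix $M$ so large that $\bar\theta<\zeta_0$ and no ordinary symbol ever produces a posterior above $\theta$. If a process with belief $y$ is measured, its next state $Z'$ and symbol $X'$ satisfy

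$$\mathbb E[(Z'-\theta)\mathbf 1\{X'=\star\}\mid y]=qCy,\qquad C=\rho(M\bar\theta+\theta)>0. \tag{17}$$

Fix $n\ge2$, and write $\mathbb E^q$ for expectation in the perturbed model. For a single-process policy that meets $\zeta$, (17) gives

$$\bar\theta-\zeta\le\mathbb E^q\sum_{t=1}^{\tau}(\lambda_0+Y_t-\theta)^+=qC\,\mathbb E^q\sum_{t<\tau}Y_t^+.$$

Divide time into blocks of length $n$. By monotonicity, each block that begins before $\tau$ contributes at most $B_q=\sum_{t<n}\mathbb E^q_{\bar\lambda_0}Y_t^+$ to the last sum, in conditional expectation. There are at most $\tau/n+1$ such blocks, so

$$T_1(\zeta)\ge\frac{n(\bar\theta-\zeta)}{qCB_q}-n. \tag{18}$$

As $q\to0$, the finite sum $B_q$ tends to its unperturbed value. That value is at most $na_0+1/p$ by L1.2 and L1.3.

The switching policy works in rounds of $n$ slots, each beginning with a fresh process. It computes beliefs with the unperturbed model and moves to a fresh process whenever the belief is nonpositive. At the first $\star$, it declares the process just measured.

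The rounds are independent and identically distributed. For one round, let $h_q$ be the probability of a declaration and $n_q$ the expected length. Let $g_q$ be the expectation of $Z_d(\tau)-\theta$ times the indicator of a declaration in that round. The delay $T_q$ and false alarm probability $e_q$ satisfy

$$T_q=n_q/h_q,\qquad \bar\theta-e_q=g_q/h_q.$$

Within a round, the probability of each history without $\star$ is its unperturbed value times $1+O(q)$. Hence $h_q=\Theta(q)$ and $n_q\to n$, and the computation in (17) gives

$$g_q=qC\sum_{t<n}\mathbb EU_t+O(q^2).$$

So $T_q\to\infty$, and $e_q<\bar\theta<\zeta_0$ for small $q$. At $\zeta=e_q$, the right side of (18) divided by $T_q$ has limit at least

$$\frac{\sum_{t<n}\mathbb EU_t}{na_0+1/p}.$$

This exceeds $K$ for large $n$. By Theorem 1, $e_q\ge\zeta_*$. Since the right side of (18) is continuous in $\zeta$, any $\zeta_q$ just above $e_q$ has all the stated properties.

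*Part (b), accurate measurements.* Let the symbol equal the state with probability $1-\epsilon$. As $\epsilon\to0$, $\mathbb EU_n$ tends to its noiseless value for each $n$. Since $a_+\ge\mathbb EU_n$ and $a_0\le\lambda_0\bar\lambda_0$, (6) gives

$$\liminf_{\epsilon\to0}\frac{a_+}{a_0}\ge\frac1{\lambda_0+p_I}.$$

Letting $p\to0$ with $\lambda_0$ fixed gives $1/\lambda_0$.

*Part (b), weak measurements.* Let $f_0(\pm1)=1/2$ and $f_1(\pm1)=(1\pm\epsilon)/2$. For $y=O(\epsilon)$, the update is $y'=\rho y+\epsilon\lambda_0\bar\lambda_0x+O(\epsilon^2)$.

Let $S_k=\sum_{i<k}\rho^i\xi_i$, where the $\xi_i$ are independent fair signs. For fixed $n$, as $\epsilon\to0$,

$$\frac{\mathbb EY_n^+}{\epsilon\lambda_0\bar\lambda_0}\to\mathbb ES_n^+,\qquad \frac{\mathbb EU_n}{\epsilon\lambda_0\bar\lambda_0}\to\mathbb E\max_{0\le k\le n}S_k.$$

The steps of $S$ are symmetric and have size at most 1. Reflection after the first passage of a level $x>0$ gives $\Pr[\max_kS_k\ge x]\ge2\Pr[S_n\ge x+1]$. Integrating over $x$ yields $\mathbb E\max_kS_k\ge2\mathbb ES_n^+-2$.

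By L1.3 and the Markov property, $\mathbb EY_{t+n}^+\le\mathbb EY_n^++\rho^n\mathbb EY_t^+$. Thus $a_0\le\mathbb EY_n^+/(1-\rho^n)$, and

$$\liminf_{\epsilon\to0}\frac{a_+}{a_0}\ge(1-\rho^n)\left(2-\frac2{\mathbb ES_n^+}\right).$$

Khintchine's inequality gives $\mathbb ES_n^+\ge(\sum_{i<n}\rho^{2i}/12)^{1/2}$. Letting $n\to\infty$ and then $p\to0$ with $\lambda_0$ fixed gives 2. ∎

## APPENDIX E
## PROOF OF PROPOSITION 1

Fix $\eta\in(0,1]$ with $3/(2\eta)>K$, and let $L>2$. Busy times are geometric with mean 2. With probability $\eta/L$, an idle period is *long*, meaning geometric with mean $L$. Otherwise it is *short* and lasts one slot. Then $m_I\in[1,2]$, so $\lambda_0\in[1/3,1/2]$.

The states busy, short, and long form an irreducible Markov chain. From these states, the next slot is idle with probability $1/2$, $0$, and $1-1/L$, respectively. The long state has stationary probability $\phi=\eta/(2+m_I)\in[\eta/4,\eta/3]$.

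Let ordinary symbols report busy or idle with error probability $\epsilon$. Add $\star$ as in Appendix D, with $M=L/\epsilon$, and put $\theta=M/(M+1)$. Predicted odds of being idle are at most $L-1$, so no ordinary symbol produces a posterior above $\theta$. If the predicted probability of being idle is $\hat\lambda$, the left side of (17) becomes $q\theta(2\hat\lambda-1)$.

For a single process, $(2\hat\lambda-1)^+$ is at most the posterior probability that the current state is long. A policy that meets $\zeta$ therefore has

$$\bar\theta-\zeta\le q\theta\,\mathbb E\sum_{t<\tau}\mathbf 1\{\text{long at }t\}\le q\theta(\phi\,\mathbb E\tau+C'). \tag{19}$$

The last step is optional stopping, applied to a solution of the Poisson equation of the three-state chain. The constant $C'$ depends only on that chain.

The switching policy measures a fresh process until the first symbol other than an ordinary "idle." It declares if this symbol is $\star$ and at least two measurements of the process preceded it. Otherwise it switches.

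The expectation of $Z_d(\tau)-\theta$ times the indicator of a declaration in one visit is

$$q\theta\sum_{k\ge2}\mathbb E\big[(2Z(k+1)-1)\mathbf 1\{X_1=\cdots=X_k=\text{idle}\}\big].$$

Visit lengths have uniformly geometric tails, so we may pass to the limit $\epsilon,Mq\to0$ term by term. Two consecutive idle slots must belong to a long period. The sum therefore tends to $(1-2/L)\phi(L-1)$, and the mean visit length tends to $1+\lambda_0+\phi(L-1)$.

Fix $L$ so large that the ratio of these limits exceeds $1/2$, and then fix $\epsilon$ small. For all small $q$, the false alarm probability $\zeta_q$ and delay $T_q$ satisfy $\bar\theta-\zeta_q\ge q\theta T_q/2$. Moreover, $T_q\to\infty$. By (19),

$$\liminf_{q\to0}\frac{T_1(\zeta_q)}{T_q}\ge\frac1{2\phi}\ge\frac3{2\eta}>K.$$

This completes the proof. ∎

## REFERENCES

[1] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.*, vol. 8, pp. 22–46, 1963.

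[2] Q. Zhao and J. Ye, "Quickest detection in multiple ON–OFF processes," *IEEE Trans. Signal Process.*, vol. 58, no. 12, 2010.

[3] L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis, "Quickest search over multiple sequences," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, pp. 5375–5386, 2011.

[4] E. Bayraktar and R. Kravitz, "Quickest search over Brownian channels," arXiv:1201.1662, 2012.

[5] L. Citron, K. Cohen, and Q. Zhao, "Searching for a hidden Markov anomaly over multiple processes," arXiv:2506.17108, 2025.

[6] Q. Zhao, B. Krishnamachari, and K. Liu, "On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance," *IEEE Trans. Wireless Commun.*, vol. 7, no. 12, pp. 5431–5440, 2008.

[7] J. Wang, Y. Nazarathy, and T. Taimre, "The value of information and efficient switching in channel selection," arXiv:2101.03888, 2021.

[8] M. J. Klass, "Maximizing $E\max_{1\le k\le n}S_k^+/ES_n^+$: A prophet inequality for sums of i.i.d. mean zero variates," *Ann. Probab.*, vol. 17, no. 3, pp. 1243–1247, 1989.

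[9] K. P. Choi and M. J. Klass, "Some best possible prophet inequalities for convex functions of sums of independent variates and unordered martingale difference sequences," *Ann. Probab.*, vol. 25, no. 2, pp. 803–811, 1997.

[10] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, pp. 287–298, 1988.

[11] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, no. 1, 2010.

[12] M. N. Katehakis and A. F. Veinott, Jr., "The multi-armed bandit problem: Decomposition and computation," *Math. Oper. Res.*, vol. 12, no. 2, pp. 262–268, 1987.
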